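# REINFORCEMENT LEARNING WITH ESTIMATION ERROR: THE EXACT THRESHOLD FOR LEARNING AN EQUILIBRIUM

Claude

*Autonomous unpublished manuscript*

## 1. THE ALGORITHM CLASS AND ITS ERROR THRESHOLD

This section sets up the learning model of Possnig (n.d.) and defines the quantity that decides which equilibria it can reach. Possnig's two theorems sort rest points by their eigenvalues: stable ones are learned with positive probability and linearly unstable ones with probability zero, even under a small smooth bias. I sharpen this dichotomy into an exact threshold on the estimation error. The threshold applies to every rest point, hyperbolic or not, and to every Borel set of rest points. With stepsizes $c/n$, the cumulative squared error needed to learn a rest point grows like $\log n$ times

$$2c\times(\text{sum of the positive real parts of its eigenvalues})+(\text{Hausdorff codimension of its basin}).$$

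Stack the agents' policies into $\rho_n\in\mathbb R^d$. The criterion $F$ may be multivalued, but it is single-valued and $\mathcal C^1$ on an open set $\mathcal U$. Its biased version $F_g$ equals $f=F+g$ on $\mathcal U$. The bias $g$ is $\mathcal C^1$ unless stated otherwise.

DEFINITION 1: Given a filtration $(\mathcal F_n)$, policies follow

$$\rho_{n+1}=\rho_n+\alpha_n[f_n+\delta_n+M_{n+1}],\qquad f_n\in F_g(\rho_n).\tag{1}$$

Here $\rho_n$ and $f_n$ are $\mathcal F_n$-measurable. The estimation error $\delta_n$ and the noise $M_{n+1}$ are $\mathcal F_{n+1}$-measurable.

ASSUMPTION 1—Stepsizes: The deterministic sequence $\alpha_n>0$ is decreasing, $\sum\alpha_n=\infty$ and $\sum\alpha_n^2<\infty$. With $s_n=\alpha_n+1/n$,

$$n\alpha_n\to c\in[0,\infty],\qquad \alpha_{n+1}/\alpha_n=1-1/n+o(s_n).$$

ASSUMPTION 2—Noise: $\mathbb E[M_{n+1}\mid\mathcal F_n]=0$ and $\mathbb E[\|M_{n+1}\|^q\mid\mathcal F_n]\le\bar M$ for some $q\in(2,3]$. When $\rho_n\in\mathcal U$, the conditional covariance of $M_{n+1}$ is $\Omega(\rho_n)$, where $\Omega$ is continuous and positive definite.

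REMARK 1: Both assumptions hold throughout. Assumption 2 is Possnig's noise condition. The displayed part of Assumption 1 is an addition. It admits $n^{-a}$ for $1/2<a<1$, as well as $c/n$ and $1/(n\log n)$. No decay, moment or correlation condition is imposed on $\delta_n$.

Write

$$\tau_n=\sum_{k<n}\alpha_k,\qquad T_n=\sum_{k<n}s_k=\tau_n+\log n+O(1),\qquad \beta=\lim_n\frac{\alpha_n}{s_n}=\frac{c}{1+c}\in[0,1].$$

DEFINITION 2—Error rate: Counting only periods with $\rho_k\in\mathcal U$, let

$$\mathcal E_n=\sum_{k<n}\delta_k^\top\Omega(\rho_k)^{-1}\delta_k,\qquad \bar{\mathcal E}=\limsup_n\mathcal E_n/T_n.$$

For a rest point $\rho^*$ of $f$, let $\lambda(\rho^*)$ be the sum of the positive real parts of the eigenvalues of $Df(\rho^*)$, with multiplicity. For a set $R\subset\mathcal U$ of rest points, the basin $\mathcal W(R)$ is the set of initial values whose solution of $\dot\rho=f(\rho)$ stays in $\mathcal U$ and converges to a point of $R$. Hausdorff dimension is denoted by $\dim$.

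DEFINITION 3—Threshold: For a nonempty Borel set $R$ of rest points, put $R_\ell=\{\rho^*\in R:\lambda(\rho^*)\le\ell\}$ and

$$v(R)=\inf_{\ell:\,R_\ell\ne\emptyset}\Big\{2\beta\ell+(1-\beta)\big[d-\dim\mathcal W(R_\ell)\big]\Big\}.$$

Theorem 1 shows that every error rate above $v(R)$ is enough for $R$ to be learned. Theorem 2 shows that no rate below $v(R)$ is. I make no claim about a rate exactly equal to $v(R)$.

### 1.1. *Harmonic Stepsizes*

Let $\alpha_n=c/n$, so that $T_n\sim(1+c)\log n$. The two theorems then say that the infimum of the values of $\limsup\mathcal E_n/\log n$ compatible with learning $\rho^*$ is

$$2c\,\lambda(\rho^*)+d-\dim\mathcal W(\{\rho^*\}).\tag{2}$$

At a hyperbolic rest point with $d_u$ unstable eigenvalues, this is $2c\lambda(\rho^*)+d_u$. The critical errors thus have the parametric size $n^{-1/2}$. The dimension term persists however weak the instability is, and it can be positive when no eigenvalue is unstable.

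## 2. PROOFS FOR THE GENERAL THRESHOLD

I use the following form of the martingale strong law (Hall and Heyde (1980, Theorems 2.17–2.18)). Let $X_k$ be $\mathcal F_{k+1}$-measurable, with $\mathbb E[X_k\mid\mathcal F_k]=0$ and $\mathbb E[|X_k|^p\mid\mathcal F_k]\le Cc_k$, where $p\in(1,2]$ and $c_k\geq0$ is $\mathcal F_k$-measurable. Then almost surely

$$\sum_{k<n}X_k=o\Big(\sum_{k<n}c_k\Big)+O(1).\tag{3}$$

Since $s_n$ is decreasing and square summable, $s_nT_n\to0$. Hence $\sum s_k^{q/2}/T_{k+1}\le C\sum s_k/T_{k+1}^{q/2}<\infty$. Together with (3) and Kronecker's lemma, this gives

$$\sum_{k<n}s_k\|M_{k+1}\|^2\le CT_n+O(1),\qquad \sum_{k<n}(\sqrt{s_k}\|M_{k+1}\|)^q=o(T_n).\tag{4}$$

The scale of the noise is $\varepsilon_n=\alpha_n/\sqrt{s_n}\le\sqrt{s_n}$. Assumption 1 implies

$$\varepsilon_{n+1}/\varepsilon_n=1-\tfrac1{2n}+o(s_n).\tag{5}$$

In particular, if $c<\infty$, then $\varepsilon_n=n^{-1/2+o(1)}$ and $\tau_n=(c+o(1))\log n$.

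I also use standard properties of dimension (Mattila (1995)). It is countably stable, a Hölder map of exponent $h$ multiplies it by at most $1/h$, and $\dim(\Xi\times\mathbb R^j)=\dim\Xi+j$. By Frostman's lemma, a Borel set $\Xi$ with $\dim\Xi>D$ carries a probability measure that gives mass at most $Cr^D$ to every ball of radius $r$.

### Theorem 1

To compare different errors in the same model, fix an *environment*. This consists of the law of $\rho_1$, together with $f_n$ and the law of $M_{n+1}$ as measurable functions of the history. Assumption 2 is required at every history.

THEOREM 1: *Let $R$ be a nonempty Borel set of rest points of $f$, and let $\eta>0$. In every environment there is a rule choosing $\delta_n$ from the history up to period $n$ such that*

1. *from a fixed period on, $\|\delta_n\|$ is bounded by a deterministic sequence tending to zero;*
2. $\mathbb P[\rho_n\text{ converges to a point of }R,\ \bar{\mathcal E}\le v(R)+\eta]\ge1-\eta$.

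PROOF: The idea is to steer the process toward a randomly drawn orbit in the basin, while letting the noise determine which orbit is drawn. Steering has a fixed cost, and the freedom to choose the orbit saves an amount proportional to the dimension of the basin. The first two steps also serve for Theorem 2.

**1) Local geometry.**

Place a rest point at the origin, let $A$ be the Jacobian there, and take $\eta<1/2$. Choose $a\in(0,1/6]$ so that all nonzero real parts of eigenvalues of $A$ exceed $3a$ in absolute value. Choose $\sigma>0$ so that $\kappa:=2\sigma/a<\eta$ and, if $c<\infty$,

$$\kappa+4\sigma c<\eta,\qquad 4\sigma<1-\beta.\tag{6}$$

A linear change of coordinates leaves $\mathcal E_n$ and $v$ unchanged. So I may assume that the unstable, center and stable spaces $E^u,E^c,E^s$ are orthogonal, and that $x^\top Ax/\|x\|^2$ is at least $3a$ on $E^u$, lies in $[-\sigma,\sigma]$ on $E^c$, and is at most $-3a$ on $E^s$.

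A small number $\theta>0$ will be chosen last. Constants that multiply $\theta$ may depend on the preceding choices, but not on $\theta$. Put $\Omega_0=\Omega(0)$ and $|x|_*^2=x^\top\Omega_0^{-1}x$.

Let $U$ be an open ball about $0$, of radius at most one and with closure in $\mathcal U$, on which $N(x)=f(x)-Ax$ is $\theta$-Lipschitz and $\|\Omega(x)-\Omega_0\|\le\theta$. Extend $N$ by composing it with the projection onto $\overline U$. The extension is bounded and $\theta$-Lipschitz. In the local arguments, $f$ denotes $Ax+N(x)$ on all of $\mathbb R^d$, and $\psi_t$ denotes its flow.

I use two splittings $\mathbb R^d=E^+\oplus E^-$:

| Splitting | $E^+$ | $E^-$ | $\mu$ | $\mu_0$ |
|---|---|---|---|---|
| I | $E^u\oplus E^c$ | $E^s$ | $-2a$ | $-2\sigma$ |
| II | $E^u$ | $E^c\oplus E^s$ | $2a$ | $2a$ |

Superscripts $\pm$ denote components of vectors and diagonal blocks of matrices, and $d^\pm=\dim E^\pm$. The *leaf* through $x$ is

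$$S(x)=\{x':\sup_{t\ge0}e^{-\mu t}\|\psi_tx'-\psi_tx\|<\infty\}.$$

Leaves partition $\mathbb R^d$, and the flow maps leaves onto leaves.

LEMMA 1: *In either splitting, each leaf $S$ is the graph of a $C\theta$-Lipschitz map $h_S:E^-\to E^+$, and $h_{S(x)}(y)$ is continuous in $(x,y)$. Two points of a leaf satisfy*

$$\|\psi_tx'-\psi_tx\|\le2e^{\mu t}\|x'^--x^-\|,\qquad t\ge0.\tag{7}$$

*The offset $Y_S(x)=x^+-h_S(x^-)$ satisfies*

$$Y_{\psi_tS}(\psi_tx)=(I+tA^+)Y_S(x)+O(\theta t\|Y_S(x)\|),\qquad 0\le t\le\theta,\tag{8}$$

$$\|Y_{\psi_tS}(\psi_tx)\|\ge e^{\mu_0t}\|Y_S(x)\|,\qquad t\ge0.\tag{9}$$

*Splitting II has a leaf that is invariant under the flow.*

PROOF: We have $\|e^{tA^-}\|\le e^{(\mu-a)t}$ and $\|e^{-tA^+}\|\le e^{-(\mu+a)t}$. By variation of constants, points $x'\in S(x)$ with $x'^--x^-=y$ correspond to solutions $\Delta(t)=\psi_tx'-\psi_tx$ of

$$\Delta(t)=e^{tA^-}y+\int_0^te^{(t-r)A^-}G^-(r)\,dr-\int_t^\infty e^{(t-r)A^+}G^+(r)\,dr$$

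with finite norm $\sup_te^{-\mu t}\|\Delta(t)\|$. Here $G(r)=N(\psi_rx+\Delta(r))-N(\psi_rx)$.

The right side is a contraction with constant $2\theta/a\le1/2$. Its fixed point has norm at most $2\|y\|$ and satisfies $\|\Delta^+(0)\|\le2\theta\|y\|/a$. Since $x$ can be any point of the leaf, the graph property and (7) follow. Continuity follows because (7) is preserved under limits.

In splitting II, $\mu>0$, so the same contraction works with $G(r)=N(\Delta(r))$. It produces an orbit of growth $O(e^{\mu t})$. The points with such orbits form an invariant leaf.

For (8), compare $x$ with the point of $S$ above $x^-$. Their difference starts at $Y=Y_S(x)\in E^+$. At time $t\le\theta$ it equals $(I+tA^+)Y+O(\theta t\|Y\|)$, and the graph property gives (8). Iterating (8) over short intervals gives (9). *Q.E.D.*

In splitting I, each leaf meets $E^+$ in exactly one point, which I call its *label*. For $\xi\in E^+$, write $h^\xi_t=h_{S(\psi_t\xi)}$. Given a nonempty Borel set $R\subset U$ of rest points, let $\Xi$ be the Borel set of labels whose orbits converge to a point of $R$.

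LEMMA 2: *For $\xi,\xi'\in\Xi$ with $\|\xi-\xi'\|\le1$, for $t\ge0$, and for $y$ in a bounded set, the distance $\mathsf d=\|h_t^\xi(y)-h_t^{\xi'}(y)\|$ satisfies*

$$\mathsf d\le Ce^{2\sigma t}\|\xi-\xi'\|^{1-\kappa},\qquad \|\xi-\xi'\|\le Ce^{2\sigma t}\mathsf d^{1-\kappa}.\tag{10}$$

*Moreover, $|\dim\Xi+d^--\dim\mathcal W(R)|\le\kappa d$.*

PROOF: Consider the difference $\Delta$ of two orbits. If both are bounded in forward time, they lie on one leaf of splitting II at all times. The $E^u$ component of $\Delta$ is then dominated by the remaining component, whose logarithmic growth rate is at most $\sigma+2\theta$. Hence $\|\Delta(t)\|\le2e^{2\sigma t}\|\Delta(0)\|$.

Next, in splitting I the cone $\|\Delta^-\|\le\|\Delta^+\|$ is forward invariant, because $-3a+2\theta<-\sigma-2\theta$. So $\Delta(0)\in E^+$ implies $\|\Delta(t)\|\ge e^{-2\sigma t}\|\Delta(0)\|$.

Let $x,x'$ be the points above $y$ on the two leaves at time $t$. Since $N$ is bounded, $(\psi_t\xi)^-$ is bounded uniformly in $t\geq 0$ and $\xi$. Thus (7) gives $\|\psi_rx-\psi_{t+r}\xi\|\le Ce^{-2ar}$, and likewise for $x',\xi'$. Both estimates on $\Delta$ apply to the pairs $(x,x')$ and $(\xi,\xi')$. For all $r\ge0$,

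$$e^{-2\sigma r}\mathsf d\le2e^{2\sigma(t+r)}\|\xi-\xi'\|+Ce^{-2ar},$$

$$e^{-2\sigma(t+r)}\|\xi-\xi'\|\le2e^{2\sigma r}\mathsf d+Ce^{-2ar}.$$

Take $e^{-2ar}=\|\xi-\xi'\|$ in the first line and $e^{-2ar}=\mathsf d$ in the second. If $\mathsf d>1$, the second claim in (10) is trivial. This proves (10).

At $t=0$, (10) shows that $(\xi,y)\mapsto h_0^\xi(y)+y$ is bi-Hölder with exponent $1-\kappa$ on each of countably many pieces of $\Xi\times E^-$. Its image is the basin of $R$ under $\psi$. That basin has the same dimension as $\mathcal W(R)$. Indeed, both contain the set of points that converge to a point of $R$ without leaving $U$, and both are countable unions of locally Lipschitz images of subsets of this set. *Q.E.D.*

**2) The distance to a moving leaf.**

A *moving leaf* is a deterministic sequence of leaves with $S_{k+1}=\psi_{\alpha_k}S_k$. Write $Y_k=Y_{S_k}$. Leaves are not smooth enough for a second-order expansion, so I smooth them at the scale of the noise. Fix a smooth density $\phi$ supported in the unit ball of $E^-$, and set

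$$\bar Y_k(x)=\int Y_k(x+\varepsilon_ky)\phi(y)\,dy,\qquad z_k=\bar Y_k(\rho_k)/\varepsilon_k.$$

Then $\|\bar Y_k-Y_k\|\le C\theta\varepsilon_k$ and $\|D^2\bar Y_k\|\le C\theta/\varepsilon_k$. Define

$$J_k=\frac{\varepsilon_k}{\varepsilon_{k+1}}D\bar Y_{k+1}\big(\rho_k+\alpha_kf(\rho_k)\big),\qquad B=\beta A^++\frac{1-\beta}2I.$$

The matrix $J_k$ is $\mathcal F_k$-measurable. For large $k$ it is within $C\theta$ of the projection onto $E^+$. Also,

$$2\operatorname{tr}B=2\beta\lambda(0)+(1-\beta)d^+.\tag{11}$$

In one-period formulas I abbreviate $\alpha_k,\varepsilon_k,s_k,z_k,\delta_k,M_{k+1}$ to $\alpha,\varepsilon,s,z,\delta,M$.

LEMMA 3: *Let $V:E^+\to\mathbb R$ have bounded second and third derivatives, and put $p_k=-\sqrt s\,J_k^\top\nabla V(z)$. For large $k$, uniformly over moving leaves, if $\rho_k\in U$ and $s\|z\|^2\le\theta^2$, then*

$$\begin{aligned}V(z_{k+1})-V(z)={}&s\nabla V^\top Bz-p_k^\top(\delta+M)+\tfrac s2M^{+\top}D^2V\,M^+\\&+O\Big(\theta s(1+\|\nabla V\|)(1+\|z\|+\|M\|^2)+\theta\|\delta\|^2+(\sqrt s\|M\|)^q\Big),\end{aligned}$$

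*with derivatives evaluated at $z$. The estimate is pathwise, and holds for any decomposition of $\delta+M$ into two terms.*

PROOF: Let $\hat\rho=\rho_k+\alpha f(\rho_k)$ and $w=\delta+M$. For $y$ in the unit ball of $E^-$, the points $\psi_\alpha(\rho_k+\varepsilon y)$ and $\hat\rho+\varepsilon_{k+1}y$ differ by $O(s\varepsilon)$ in $E^-$ and by $O(\theta s\varepsilon)$ in $E^+$. This uses (5) and the fact that the Euler error is $O(\alpha^2)=O(s\varepsilon^2)$. Averaging (8) over $y$ therefore gives

$$\bar Y_{k+1}(\hat\rho)=(I+\alpha A^+)\varepsilon z+O\big(\theta s\varepsilon(1+\|z\|)\big).$$

Expand $\bar Y_{k+1}(\hat\rho+\alpha w)$ to first order and divide by $\varepsilon_{k+1}$. Since $\alpha A^++I/(2k)=s(B+o(1))$,

$$z_{k+1}-z=sBz+\sqrt sJ_kw+O\big(\theta s(1+\|z\|)+\theta\min\{\sqrt s\|w\|,s\|w\|^2\}\big).$$

Multiplying by $\nabla V^\top$ gives the first two terms of the lemma. The error is of the stated size, because $s\|\nabla V\|$ is bounded.

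The last display also shows that $z_{k+1}-z$ is within $C\sqrt s[\theta(1+\|M\|)+\|\delta\|]$ of $\sqrt sM^+$. Replacing it by $\sqrt sM^+$ in the first-order Taylor remainder of $V$ therefore costs at most $C\theta s(1+\|M\|^2)+C(s/\theta)\|\delta\|^2$, and $s/\theta\le\theta$ for large $k$. The remainder at $\sqrt sM^+$ is $\frac s2M^{+\top}D^2VM^++O((\sqrt s\|M\|)^q)$. *Q.E.D.*

The test functions come from a Lyapunov equation. Let $b\in\{\sigma,-\sigma\}$ be such that all eigenvalues of $B+bI$ have positive real part. Then

$$(B+bI)Z+Z(B+bI)^\top=\Omega_0^+$$

has a positive definite solution. The quadratic form $V_b(z)=\frac12z^\top Z^{-1}z$ satisfies

$$\nabla V_b^\top Bz=\tfrac12\nabla V_b^\top\Omega_0^+\nabla V_b-2bV_b,\qquad \tfrac12\operatorname{tr}(\Omega_0^+D^2V_b)=\operatorname{tr}B+bd^+.\tag{12}$$

**3) Construction of the errors.**

Use splitting I and $V=V_\sigma$. Suppose for now that $R$ lies in the open ball $U_0$ with the same center as $U$ and half its radius.

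If $\beta=1$ or $\dim\Xi=0$, let $D=0$ and let $\nu$ be a point mass in $\Xi$. Otherwise take a positive $D\in(\dim\Xi-\eta,\dim\Xi)$ and a Frostman measure $\nu$ of exponent $D$. After restricting $\nu$ to a compact subset of positive mass, there is $t_0$ such that $\psi_t\xi\in U_0$ for all $t\ge t_0$ and all $\xi$ in its support. Fix $\xi_0$ in that support.

I need a nondecreasing sequence $H_k\le T_{k+1}^2$ with

$$\sum s_k/H_k<\infty,\qquad b_k:=\sqrt{s_kH_k}\to0.$$

To obtain one, use dominated convergence to choose increasing $k_j$ with $\sum_ks_k\min\{s_k,s_{k_j}\}\le2^{-j}$. Then set $1/H_k=T_{k+1}^{-2}+\sum_j\min\{s_k,s_{k_j}\}$. Necessarily $H_k\to\infty$.

Take $n_0$ large. For $k\geq n_0$, put $x_k^\xi=\psi_{t_0+\tau_k-\tau_{n_0}}\xi$, and define $z_k^\xi,p_k^\xi$ from the moving leaf $S(x_k^\xi)$. Let $\pi_{n_0}$ be $\nu$ conditioned on a ball about $\xi_0$. Take its radius below $1/2$ and so small that $\|x_{n_0}^\xi-x_{n_0}^{\xi_0}\|\le\alpha_{n_0}$ on the ball.

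Set $\delta_k=0$ for $k<n_0-1$, and choose $\delta_{n_0-1}$ so that $\rho_{n_0}=x_{n_0}^{\xi_0}+\alpha_{n_0-1}M_{n_0}$. This single move takes the place of an attainability hypothesis and does not affect $\bar{\mathcal E}$.

For $k\ge n_0$, let $u_k^\xi=\Omega_0p_k^\xi$ if $\rho_k\in U$ and $\|z_k^\xi\|^2\le H_k$, and let $u_k^\xi=0$ otherwise. Define recursively

$$\delta_k=\int u_k^\xi\,\pi_k(d\xi),\qquad \pi_{k+1}(d\xi)=(1+\chi_k^\xi)\pi_k(d\xi),\qquad \chi_k^\xi=(u_k^\xi-\delta_k)^\top\Sigma_k^{-1}\hat M_{k+1}.$$

Here $\hat M_{k+1}$ is $M_{k+1}\mathbf 1\{\|M_{k+1}\|\le b_k^{-1/2}\}$ minus its conditional mean, and $\Sigma_k=\mathbb E[M_{k+1}\hat M_{k+1}^\top\mid\mathcal F_k]$. If $\rho_k\in U$, then $\Sigma_k$ is symmetric, equals $\Omega_0+O(\theta)$, and dominates the conditional covariance of $\hat M_{k+1}$. If $\rho_k\notin U$, set $\chi_k^\xi=0$.

We have $\|\delta_k\|\le Cb_k$, which is point 1. Also $|\chi_k^\xi|\le C\sqrt{b_k}\le\theta$ and $\int\chi_k^\xi\,\pi_k(d\xi)=0$, so each $\pi_k$ is a probability measure. For each $\xi$, the product $L_n^\xi=\prod_{n_0\le k<n}(1+\chi_k^\xi)$ is a positive martingale with mean one.

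Define an auxiliary law $\mathbb Q$ as follows. Draw a label $X$ from $\pi_{n_0}$, independently of $\mathcal F_{n_0}$. For $k\geq n_0$, multiply the conditional law of $M_{k+1}$ by $1+\chi_k^X$. Up to period $n$, the joint law of the label and the history is $L_n^\xi\,\pi_{n_0}(d\xi)\,d\mathbb P$. Since $\int L_n^\xi\,\pi_{n_0}(d\xi)=1$, *the history has the same law under $\mathbb Q$ as under $\mathbb P$*. It therefore suffices to prove point 2 under $\mathbb Q$.

Drop the superscript $X$, and let $\mathcal G_k$ be generated by $\mathcal F_k$ and $X$. The choice of $\Sigma_k$ gives $\mathbb E_{\mathbb Q}[M_{k+1}\mid\mathcal G_k]=u_k-\delta_k$. Hence

$$\delta_k+M_{k+1}=u_k+\tilde M_{k+1},$$

where $\tilde M$ is a $(\mathcal G_k)$-martingale difference with bounded conditional $q$-th moments. Its conditional covariance is $\Omega_0+O(\theta)$ when $\rho_k\in U$.

**4) Convergence.**

Let $\zeta$ be the first $k\ge n_0$ with $\rho_k\notin U$ or $\|z_k\|^2>H_k$. For $k<\zeta$, apply Lemma 3 to the pair $(u_k,\tilde M)$ and use (12). For small $\theta$,

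$$\begin{aligned}V(z_{k+1})-V(z)\le{}&-\sigma sV(z)-\tfrac12|u_k|_*^2-p_k^\top\tilde M+\tfrac s2\tilde M^{+\top}D^2V\tilde M^+\\&+C\theta s(1+\|z\|)(1+\|\tilde M\|^2)+C(\sqrt s\|\tilde M\|)^q.\end{aligned}\tag{13}$$

The conditional mean of the right side is at most $Cs$. So $V(z_k)/H_k+C\sum_{i\ge k}s_i/H_i$, stopped at $\zeta$, is a nonnegative supermartingale. Since $\mathbb E_{\mathbb Q}\|z_{n_0}\|^2\le C$, the maximal inequality gives

$$\mathbb Q[\zeta<\infty,\ \|z_\zeta\|^2>H_\zeta]\to0\qquad\text{as }n_0\to\infty.$$

Work outside this event and put $e_k=(\rho_k-x_k)^-$. For finite $k\le\zeta$, the graph property gives $\|\rho_k-x_k\|\le2\|e_k\|+2b_k$. Let $G_k=\sum_{i\ge k}\alpha_i\tilde M_{i+1}^-$. For $k<\zeta$, the stable component of (1) gives

$$\|e_{k+1}+G_{k+1}\|\le(1-2a\alpha_k)\|e_k+G_k\|+C\alpha_k(\|G_k\|+b_k).$$

As $n_0\to\infty$, both $e_{n_0}$ and $\sup_{k\ge n_0}\|G_k\|$ tend to zero in probability, the latter by Doob's inequality. So, with probability tending to one, $\|\rho_k-x_k\|$ stays below half the radius of $U$ up to and including time $\zeta$. Because $x_k\in U_0$, this rules out an exit from $U$.

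Thus $\mathbb Q[\zeta=\infty]\ge1-\eta$ for large $n_0$. On this event, the same recursion and $G_k\to0$ give $\rho_k-x_k\to0$. Therefore $\rho_k$ converges to a point of $R$.

**5) The error rate.**

Work on $\{\zeta=\infty\}$, with sums over $n_0\le k<n$. Sum (13) and apply (3) and (4) to $\tilde M$. The term $-\sigma\sum s_kV(z_k)$ absorbs $\sum p_k^\top\tilde M_{k+1}$ and the part of the remainder that grows with $z_k$. We obtain

$$\sum|u_k|_*^2\le\big(2\operatorname{tr}B+2\sigma d+C\theta+o(1)\big)T_n.\tag{14}$$

Next,

$$\delta_k^\top\Omega_0^{-1}(u_k-\delta_k)=\delta_k^\top\Omega_0^{-1}M_{k+1}-\delta_k^\top\Omega_0^{-1}\tilde M_{k+1}.$$

The two terms on the right are martingale differences for $(\mathcal F_k)$ and $(\mathcal G_k)$, respectively. Each has conditional variance at most $C|\delta_k|_*^2$. Applying (3) to each and expanding $|u_k|_*^2$ yields

$$(1+o(1))\sum|\delta_k|_*^2=\sum|u_k|_*^2-\sum|u_k-\delta_k|_*^2+O(1).\tag{15}$$

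It remains to bound the last sum from below when $D>0$, in which case $c<\infty$. We have

$$\mathbb E_{\mathbb Q}[\log(1+\chi_k)\mid\mathcal G_k]=\mathbb E\big[(1+\chi_k^\xi)\log(1+\chi_k^\xi)\mid\mathcal F_k\big]_{\xi=X}\le(\tfrac12+C\theta)|u_k-\delta_k|_*^2.$$

The corresponding conditional variance is at most $C|u_k-\delta_k|_*^2$. By (3),

$$\log L_n^X\le(\tfrac12+C\theta)\sum|u_k-\delta_k|_*^2+O(1).\tag{16}$$

Let $\Xi_n$ be the set of labels in the support of $\pi_{n_0}$ with $\|z_n^\xi\|^2\le H_n$, taken to be empty if $\rho_n\notin U$. Above $\rho_n^-$, the corresponding leaves are within $C\varepsilon_nT_{n+1}$ of each other. By (10) and (6), $\Xi_n$ has diameter at most $n^{-(1-\eta)/2}$ for large $n$. The Frostman bound gives

$$\mathbb Q\big[X\in\Xi_n,\ L_n^X\le n^{D(1-\eta)/2-\eta}\big]\le n^{D(1-\eta)/2-\eta}\,\mathbb E\,\pi_{n_0}(\Xi_n)=O(n^{-\eta}).$$

On $\{\zeta=\infty\}$ we have $X\in\Xi_n$ for all $n\ge n_0$. Borel–Cantelli along $n=2^j$, (16), and monotonicity of the sum give

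$$(1+C\theta)\sum|u_k-\delta_k|_*^2\ge\big(D(1-\eta)-2\eta-o(1)\big)\log n.$$

Combine this with (11), (14), (15), Lemma 2 and $\log n/T_n\to1-\beta$. If $D=0$, simply drop the last sum in (15). For small $\theta$,

$$\bar{\mathcal E}\le2\beta\lambda(0)+(1-\beta)[d-\dim\mathcal W(R)]+C_d\eta,$$

where $C_d$ depends only on $d$.

For general $R$, choose $\ell$ attaining the infimum in Definition 3 up to $\eta$. Cover $R_\ell$ by countably many neighborhoods of the form $U_0$, centered at points of $R_\ell$. For one of them, $\dim\mathcal W(R_\ell\cap U_0)\ge\dim\mathcal W(R_\ell)-\eta$. Apply the construction to $R_\ell\cap U_0$ and rescale $\eta$. *Q.E.D.*

REMARK 2: Take $g=0$, a deterministic initial policy, and $F$ of linear growth. The errors just constructed have bounded second moments and vanish in mean. Since $\delta_n$ is $\mathcal F_n$-measurable, $\|\delta_n\|$ is conditionally uncorrelated with later error norms. These are the restrictions on errors in Possnig (n.d., Definition 3 and Assumption 2(viii)), where the rate of decay may be arbitrarily slow. Yet $R$ may be a linearly unstable rest point. The nonconvergence theorem there consequently needs a rate condition, and point 2 below supplies one.

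### Theorem 2

THEOREM 2: *Let $\delta_n$ be any error sequence as in Definition 1.*

1. *For every nonempty Borel set $R$ of rest points of $f$,*
$$\mathbb P[\rho_n\text{ converges to a point of }R,\ \bar{\mathcal E}<v(R)]=0.$$

2. *Let $\rho^*\in\mathcal U$ be a rest point of $F$. Suppose $DF(\rho^*)$ has $d_u\ge1$ eigenvalues with positive real parts, and that these real parts sum to $\lambda$. Put $v_0=2\beta\lambda+(1-\beta)d_u$. For each $\eta\in(0,v_0)$ there are $\gamma>0$ and a neighborhood $U$ of $\rho^*$ such that, for every Lipschitz bias with $\sup\|g\|+\operatorname{Lip}(g)\le\gamma$,*
$$\mathbb P[\rho_n\in U\text{ for all large }n,\ \bar{\mathcal E}<v_0-\eta]=0.$$
*If also $\mathbb E\|\delta_n\|^2=o(\alpha_n+1/n)$, then $\mathbb P[\rho_n\in U\text{ for all large }n]=0$.*

PROOF: Use the local setting of the previous proof. For point 2, take splitting II with $A=DF(\rho^*)$. Choose $U$ and $\gamma$ so that $F+g-A$ is $\theta$-Lipschitz on $U$ for all admissible $g$. Lemmas 1 and 3 apply, since they use neither differentiability of $N$ nor $N(0)=0$.

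For point 1, take splitting I and assume for now that $\beta<1$. We may assume $d^+\ge1$, because otherwise the local threshold is zero. In both cases, all eigenvalues of $B-\sigma I$ have positive real part. Put $m=\operatorname{tr}B-\sigma d^+>0$.

**1) A martingale for each leaf.**

The next lemma provides a martingale that grows whenever the process follows a given leaf with too little error.

LEMMA 4: *Each moving leaf $S$ has a positive martingale $\Lambda^S$ of mean one with the following property. Almost surely on $\{\rho_k\in U\text{ for all large }k\}$, for each $k_1$, the condition $s_k\|z_k\|^2\le\theta^2$ for $k_1\le k<n$ implies*

$$\log\Lambda_n^S\ge(m-C\theta)T_n-(\tfrac12+C\theta)\mathcal E_n-C\|z_n\|-o(T_n).$$

*The null set and the random term $o(T_n)$ do not depend on $S$.*

PROOF: Write $V_0=V_{-\sigma}$. For small $\iota>0$, let $V=\Gamma(V_0)$, where $\Gamma(x)=\frac2\iota(\sqrt{1+\iota x}-1)$. Then $0\le V\le C\|z\|$, and the first three derivatives of $V$ are bounded. Since $0<\Gamma'\le1$ and $|\Gamma''|\le\iota\Gamma'/2$, (12) gives

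$$\begin{aligned}\nabla V^\top Bz+\tfrac12\operatorname{tr}(\Omega_0^+D^2V)-\tfrac12\nabla V^\top\Omega_0^+\nabla V&\ge\Gamma'(V_0)\,[m+(2\sigma-C\iota)V_0]\\&\ge m+\sigma\Gamma'(V_0)V_0.\end{aligned}$$

The last step holds once $(C+m)\iota\le\sigma$, because $\Gamma'(x)(1+\iota x)\ge1$. Fix such an $\iota$ before choosing $\theta$.

We have $1+\|z\|\le C(1+\Gamma'(V_0)V_0)$, so the last term absorbs the part of the error in Lemma 3 that grows with $z$. With $p=p_k$,

$$V(z_{k+1})-V(z)\ge ms+\tfrac12p^\top\Omega_0p-p^\top(\delta+M)+\tfrac s2\operatorname{tr}\big[D^2V(M^+M^{+\top}-\Omega_0^+)\big]-r_k.\tag{17}$$

Here and below, $r_k$ stands for

$$C\theta s(1+\|M\|^2)+C\theta\|\delta\|^2+C_\theta(\sqrt s\|M\|)^q,$$

with constants that may increase from line to line. Only $C_\theta$ depends on $\theta$.

Since $\|p\|\le C\sqrt s$, there is $K$ such that $p^\top\delta\le\frac12|\delta|_*^2$ whenever $\|\delta\|>K\sqrt s$. Define

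$$\check\delta=\delta\mathbf 1\{\|\delta\|\le K\sqrt s\},\quad \bar\delta=\mathbb E[\check\delta\mid\mathcal F_k],\quad \bar p=\Omega_0^{-1}\bar\delta,\quad \check M=M\mathbf 1\{\sqrt s\|M\|\le\theta\},$$

$$X_k=(p-\bar p)^\top\check M+p^\top\check\delta-\tfrac s2\check M^{+\top}D^2V\check M^+,\qquad \Lambda_n^S=\prod_{k<n}\frac{e^{X_k}}{\mathbb E[e^{X_k}\mid\mathcal F_k]}.$$

The $X_k$ are bounded uniformly in $S$, and $|X_k|\le C\theta$ for large $k$. If also $\rho_k\in U$, Assumption 2 gives

$$\mathbb E[X_k\mid\mathcal F_k]=p^\top\bar\delta-\tfrac s2\operatorname{tr}(\Omega_0^+D^2V)+O(\theta s),$$

$$\mathbb E[X_k^2\mid\mathcal F_k]=(p-\bar p)^\top\Omega_0(p-\bar p)+O(\theta s).$$

The second estimate uses $s^2\|\check M\|^4\le\theta^2s\|M\|^2$. Expanding the exponential,

$$\log\mathbb E[e^{X_k}\mid\mathcal F_k]\le\tfrac12p^\top\Omega_0p+\tfrac12|\bar\delta|_*^2-\tfrac s2\operatorname{tr}(\Omega_0^+D^2V)+C\theta s.$$

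Replacing $\check M$ by $M$ in $X_k$ costs at most $C_\theta(\sqrt s\|M\|)^q$. So (17) and the choice of $K$ imply

$$\log\frac{\Lambda_{k+1}^S}{\Lambda_k^S}\ge ms-[V(z_{k+1})-V(z)]-\bar p^\top M-\tfrac12|\bar\delta|_*^2-\tfrac12|\delta-\check\delta|_*^2-r_k.$$

Only the telescoping term on the right depends on $S$. By (3), $\sum_{k<n}\bar p_k^\top M_{k+1}=o(T_n)$. By Jensen's inequality and (3),

$$\sum_{k<n}|\bar\delta_k|_*^2\le\sum_{k<n}|\check\delta_k|_*^2+o(T_n).$$

Now sum over $k$, using (4) and $|\check\delta|_*^2+|\delta-\check\delta|_*^2=|\delta|_*^2$. The finitely many initial periods contribute an amount bounded uniformly in $S$. *Q.E.D.*

**2) The process follows a leaf.**

Let $\omega_n=\min\{1/s_n,T_n^2\}$. Then $T_n=o(\omega_n)$ and $\omega_{n+1}/\omega_n=1+o(s_n)$. For the second claim, note that $\omega_n=T_n^2$ eventually if $\beta<1$, while both entries of the minimum have such a ratio if $\beta=1$.

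Work on the event that $\rho_n\in U$ eventually and $\mathcal E_n=o(\omega_n)$. The latter condition holds whenever $\bar{\mathcal E}<\infty$.

On the block $\{k:j\le T_k<j+1\}$, all $\varepsilon_k$ are comparable to one number $\varepsilon$, and $\sum\alpha_k^2\le C\varepsilon^2$. By Burkholder's inequality, the largest partial sum of $\alpha_kM_{k+1}$ over the block has $L^q$ norm at most $C\varepsilon$. Since $q>2$, Borel–Cantelli makes it $O(\varepsilon\sqrt j)$ almost surely. Bounding $\sum\alpha_k\|\delta_k\|$ by Cauchy–Schwarz and applying Gronwall's lemma, we get

$$\sup_{l\ge k:\ T_l-T_k\le2}\|\rho_l-\psi_{\tau_l-\tau_k}\rho_k\|=o(\varepsilon_k\sqrt{\omega_k}).$$

For arbitrary $l\ge k$, split $[k,l]$ at indices $k_j$ whose $T$-gaps lie in $[1,2]$, apart from a possibly shorter last gap. Apply (9) on each piece. Uniformly over moving leaves and over $l$, as $k\to\infty$,

$$\begin{aligned}\|Y_k(\rho_k)\|&\le e^{-\mu_0(\tau_l-\tau_k)}\|Y_l(\rho_l)\|+o(1)\sum_je^{-\mu_0(\tau_{k_j}-\tau_k)}\varepsilon_{k_j}\sqrt{\omega_{k_j}}\\&\le e^{-\mu_0(\tau_l-\tau_k)}\|Y_l(\rho_l)\|+o(\varepsilon_k\sqrt{\omega_k}).\end{aligned}\tag{18}$$

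The sum is dominated by a geometric series. Indeed, by (5), the increments of $\log(e^{-\mu_0\tau_n}\varepsilon_n\sqrt{\omega_n})$ equal

$$-\big[\mu_0\beta+(1-\beta)/2+o(1)\big]s_n.$$

The bracket has a positive limit in splitting II, and by (6) also in splitting I.

**3) Proof of point 2.**

Take the invariant leaf of splitting II. Its offset is bounded on $U$ and $\mu_0>0$, so letting $l\to\infty$ in (18) gives $\|z_k\|^2=o(\omega_k)$. Hence $s_k\|z_k\|^2\to0$ and $\|z_k\|=o(T_k)$. A positive martingale is almost surely bounded, so Lemma 4 gives

$$(1+C\theta)\liminf_n\mathcal E_n/T_n\ge2m-C\theta.$$

By (11), $\liminf\mathcal E_n/T_n\ge v_0-\eta$ once $\sigma$ and then $\theta$ are small. This proves the first assertion.

Suppose now that $\mathbb E\|\delta_n\|^2=o(s_n)$. Since $\sum_{n\ge2} s_n/\omega_n<\infty$, Kronecker's lemma gives $\sum_{k<n}\|\delta_k\|^2=o(\omega_n)$ almost surely. So the bound on the lower limit applies whenever $\rho_n$ eventually stays in $U$. But Fatou's lemma gives $\liminf T_n^{-1}\sum_{k<n}\|\delta_k\|^2=0$ almost surely. The event of staying in $U$ is therefore null.

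**4) Proof of point 1.**

First let $R\subset U$. Suppose that $\rho_n\to\rho_\infty\in R$ and $\bar{\mathcal E}<\infty$.

Apply (18) to the moving leaf that passes through $\rho_l$ in period $l$, so that $Y_l(\rho_l)=0$. In a fixed large period, these leaves all meet a bounded set. By continuity of leaves, a subsequential limit as $l\to\infty$ gives a label $\xi$ whose moving leaf $S(\psi_{\tau_k}\xi)$ satisfies

$$\|z_k^\xi\|^2=o(\omega_k).\tag{19}$$

I claim that $\xi\in\Xi$. Since $\varepsilon_k^2\omega_k\le1$, the leaf $S(\psi_t\xi)$ passes within $o(1)$ of the rest point $\rho_\infty$. Thus $\Delta=\psi_t\xi-\rho_\infty$ satisfies

$$\|\Delta^+\|\le o(1)+C\theta\|\Delta^-\|,\qquad \tfrac{d}{dt}\|\Delta^-\|\le-3a\|\Delta^-\|+\theta\|\Delta\|.$$

These inequalities force $\Delta\to0$, which proves the claim.

The label $\xi$ depends on the future of the process, so its own martingale cannot be used. I use a countable cover of the possible labels instead. Let $D=\dim\Xi+\eta$. The $D$-dimensional Hausdorff measure of $\Xi$ is zero. Hence there are deterministic $\xi_i\in\Xi$ and radii $\varrho_i\in(0,1)$, with $\sum\varrho_i^D<\infty$, such that every point of $\Xi$ is within $\varrho_i$ of $\xi_i$ for infinitely many $i$.

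The process $\sum_i\varrho_i^D\Lambda_n^{\xi_i}$ is a positive martingale and thus almost surely bounded. Consequently,

$$\sup_n\log\Lambda_n^{\xi_i}\le D\log(1/\varrho_i)+O(1),\qquad\text{uniformly in }i.\tag{20}$$

Consider the infinitely many $i$ with $\|\xi-\xi_i\|\le\varrho_i$, and set $n_i=\lfloor\varrho_i^{-2(1-\eta)}\rfloor$. For all large $k\le n_i$, (10) and (6) give

$$\|z_k^{\xi_i}-z_k^\xi\|\le C+C\varepsilon_k^{-1}e^{2\sigma\tau_k}k^{-(1-\kappa)/(2(1-\eta))}=O(1).$$

By (19), Lemma 4 applies to $\xi_i$ at time $n_i$, with $k_1$ independent of $i$ and with $\|z_{n_i}^{\xi_i}\|=o(T_{n_i})$. Compare its conclusion with (20) and let $i\to\infty$:

$$(1+C\theta)\bar{\mathcal E}\ge2m-C\theta-\frac{(1-\beta)D}{1-\eta}.$$

By (11) and Lemma 2, for small $\theta$,

$$\bar{\mathcal E}\ge2\beta\lambda(0)+(1-\beta)[d-\dim\mathcal W(R)]-C_d\eta.\tag{21}$$

If $\beta=1$, then (21) is trivial when $\lambda(0)=0$, and otherwise follows from point 2 applied to $f$.

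Finally, cover a general $R$ by countably many such neighborhoods $U_j$, centered at points $\rho_j^*\in R$. By continuity of eigenvalues, they can be taken so small that $R\cap U_j\subset R_{\lambda(\rho_j^*)+\eta}$. Applying (21) to each $R\cap U_j$ gives $\bar{\mathcal E}\ge v(R)-(C_d+2)\eta$ almost surely on the event of convergence to a point of $R$. Let $\eta\to0$ along a sequence. *Q.E.D.*

## 3. A DUOPOLY EXAMPLE

I compute the threshold in a symmetric game with two firms and one state. Measure quantities as deviations from a symmetric equilibrium. Let firm $i$ earn $\rho^i\,BR(\rho^j)-(\rho^i)^2/2$, where

$$BR(x)=-kx-mx^3,\qquad k\ge0.$$

Best-response learning and gradient learning then share the criterion $F^i(\rho)=BR(\rho^j)-\rho^i$. Take $g=0$. The eigenvalues at the origin are $k-1$ and $-k-1$. The gap $y=\rho^1-\rho^2$ obeys

$$\dot y=y\big[k-1+m\big((\rho^1)^2+\rho^1\rho^2+(\rho^2)^2\big)\big],$$

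while $\rho^1+\rho^2$ contracts near the origin.

At $k=1$ the linearization does not determine the basin. If $m<0$, the origin attracts a neighborhood. If $m>0$, then $|y|$ never decreases, so the basin is the diagonal. If $m=0$, the antidiagonal consists of equilibria, and each attracts a line parallel to the diagonal.

For $\alpha_n=c/n$, Theorems 1 and 2 give the following critical values of $\limsup\mathcal E_n/\log n$.

| Parameters | Target | Dimension of basin | Critical value |
|---|---|---|---|
| $k<1$ | origin | $2$ | $0$ |
| $k=1,\ m<0$ | origin | $2$ | $0$ |
| $k=1,\ m>0$ | origin | $1$ | $1$ |
| $k>1$ | origin | $1$ | $1+2c(k-1)$ |
| $k=1,\ m=0$ | nonempty Borel set $R$ of equilibria | $1+\dim R$ | $1-\dim R$ |

The second and third rows have the same Jacobian, so no criterion based on eigenvalues could produce this table. As $k$ crosses one, the threshold jumps from zero to one, although the unstable eigenvalue emerges continuously. The last row shows that fractional values occur: a middle-thirds Cantor set of equilibria has threshold $1-\log2/\log3\approx0.37$.

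With the stepsizes $\alpha_n=n^{-0.6}$ of Possnig's simulations, $\beta=1$ and only the eigenvalue term remains at leading order. For $k=1.5$, the critical cumulative error is $\tau_n\sim2.5\,n^{0.4}$.

## 4. DISCUSSION OF RELATED WORK

Possnig (n.d.) is the source of the model and of the question of robustness to bias. His convergence theorem builds on Faure and Roth (2010), and his nonconvergence theorem on Benaïm and Faure (2012). Both arguments work at hyperbolic rest points with $\mathcal C^1$ biases. Point 2 of Theorem 2 obtains the neighborhood form of nonconvergence without hyperbolicity and for Lipschitz biases. Theorem 1 shows that its constant is optimal at hyperbolic points. Possnig's convergence theorem concerns all admissible errors at a stable point, whereas Theorem 1 constructs errors of nearly minimal size at an arbitrary one.

Avoidance of linearly unstable points goes back to Pemantle (1990) and Brandière and Duflo (1996). The closest results I know are those of Raimond and Tarrès (2023). Their Theorem 2.2.4 assumes square-summable remainders and, unless the point is repulsive, a Hölder continuous Jacobian. At repulsive points they also allow predictable remainders of order $\alpha_n^\nu$ with $\nu>1/2$. Their continuous-time condition corresponds, for harmonic steps, to errors of order $o(n^{-1/2})$. These conditions all lie below the critical scale at which the present results identify the constant. On the other hand, they allow more general stepsizes and less excitation than I do. Qiu et al. (2026) dispense with excitation by using a random initial condition, but their framework does not cover general history-dependent estimation errors.

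Those results all require linear instability or a repulsion inequality. Pemantle (1991) studies certain degenerate rest points for one-dimensional urns. I know of no earlier exact error threshold for general degenerate rest points or sets of them, nor of one involving the dimension of the basin.

The eigenvalue term has a classical counterpart in control. Twice the sum of the unstable real parts is the signal-to-noise limit for stabilizing a linear system (Braslavsky et al. (2007)), and (12) is the associated minimum-energy Riccati equation. Related quantities govern escape rates of small random perturbations (Kifer (1990)) and data rates for stabilizing hyperbolic sets (Kawan (2020)). The case $\beta=1$ should be read as a pathwise version of this constant for learning algorithms. The dimension term appears when the noise scale shrinks at least as fast as the dynamics move, a regime that stationary models do not have.

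Several tools are borrowed. Lemma 1 is the standard construction of invariant leaves (see Hirsch et al. (1977)). Shadowing of stochastic approximations by exact orbits is developed in Benaïm (1999, Section 8). The conversion of a Hausdorff cover into one martingale follows the betting characterization of dimension in Lutz (2003). The update of $\pi_k$ is a linear-tilt localization in the sense of Chen and Eldan (2022), and (15)–(16) adapt the relation between information and filtering error due to Duncan (1970).

## REFERENCES

BENAÏM, MICHEL (1999): "Dynamics of stochastic approximation algorithms," *Séminaire de Probabilités XXXIII*, Lecture Notes in Mathematics 1709, 1–68.

BENAÏM, MICHEL AND MATHIEU FAURE (2012): "Stochastic approximation, cooperative dynamics and supermodular games," *Annals of Applied Probability*, 22 (5), 2133–2164.

BRANDIÈRE, ODILE AND MARIE DUFLO (1996): "Les algorithmes stochastiques contournent-ils les pièges?" *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 32 (3), 395–427.

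BRASLAVSKY, JULIO H., RICHARD H. MIDDLETON, AND JAMES S. FREUDENBERG (2007): "Feedback stabilization over signal-to-noise ratio constrained channels," *IEEE Transactions on Automatic Control*, 52 (8), 1391–1403.

CHEN, YUANSI AND RONEN ELDAN (2022): "Localization schemes: A framework for proving mixing bounds for Markov chains," arXiv:2203.04163.

DUNCAN, TYRONE E. (1970): "On the calculation of mutual information," *SIAM Journal on Applied Mathematics*, 19 (1), 215–220.

FAURE, MATHIEU AND GREGORY ROTH (2010): "Stochastic approximations of set-valued dynamical systems: Convergence with positive probability to an attractor," *Mathematics of Operations Research*, 35 (3), 624–640.

HALL, PETER AND CHRISTOPHER C. HEYDE (1980): *Martingale Limit Theory and Its Application*, Academic Press.

HIRSCH, MORRIS W., CHARLES C. PUGH, AND MICHAEL SHUB (1977): *Invariant Manifolds*, Lecture Notes in Mathematics 583, Springer.

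KAWAN, CHRISTOPH (2020): "Control of chaos with minimal information transfer," arXiv:2003.06935.

KIFER, YURI (1990): "Principal eigenvalues, topological pressure, and stochastic stability of equilibrium states," *Israel Journal of Mathematics*, 70, 1–47.

LUTZ, JACK H. (2003): "Dimension in complexity classes," *SIAM Journal on Computing*, 32 (5), 1236–1259.

MATTILA, PERTTI (1995): *Geometry of Sets and Measures in Euclidean Spaces*, Cambridge University Press.

PEMANTLE, ROBIN (1990): "Nonconvergence to unstable points in urn models and stochastic approximations," *Annals of Probability*, 18 (2), 698–712.

PEMANTLE, ROBIN (1991): "When are touchpoints limits for generalized Pólya urns?" *Proceedings of the American Mathematical Society*, 113 (1), 235–243.

POSSNIG, CLEMENS (n.d.): "An online appendix to: Reinforcement learning and collusion," manuscript, University of Waterloo.

QIU, JUNWEN, BOHAO MA, ANDRE MILZAREK, AND JUNYU ZHANG (2026): "Stochastic saddle avoidance beyond unit excitation and smoothness: A pathwise Lyapunov–Perron framework," arXiv:2608.03001.

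RAIMOND, OLIVIER AND PIERRE TARRÈS (2023): "Non-convergence to unstable equilibriums for continuous-time and discrete-time stochastic processes," arXiv:2311.02978.
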